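# Deep Regression for Repeated Measurements with Endogenous Subject Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

For $n$ subjects with $N$ measurements in total, the error of least squares regression is known to be of order $1/n$ plus the error for $N$ independent observations. The available proofs for general function classes require each subject effect to be independent of that subject's covariates. The covariate shift model of Wang, Xing and Xu (2026) requires only that the effect be centered given the *current* covariate, so it may depend on the whole covariate path. We ask whether the bound survives such endogeneity, and show that it does. An explicit coupling writes any bounded within-subject noise as a random effect plus a conditional expectation of independent sign noise. This yields a multiplier inequality with optimal constants for every function class, and an oracle inequality for weighted least squares. The covariates need not be independent or mixing. Their dependence enters through an additive term $\chi/n$, where $\chi$ measures how well one covariate can be predicted from the others, and $\chi=1$ under independence. We derive rates for ReLU networks under covariate shift and determine the minimax rate over Hölder balls jointly in $n$, $N$, $\chi$ and the density ratio bound. Finally, we give a dependent design for which endogeneity changes the minimax exponent.

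## 1 Introduction

Regression with repeated measurements has two sample sizes. If each of $n$ subjects is measured at $m$ independent design points, the minimax squared error for a $\zeta$-smooth function of $d$ variables is of order

$$n^{-1}+(nm)^{-2\zeta/(2\zeta+d)}. \tag{1.1}$$

Dependence within subjects therefore costs only the additive term $1/n$. Cai and Yuan (2011) proved this for $d=1$. Yan, Yao and Zhou (2025) obtained an oracle inequality of the same form for least squares over a general class, including ReLU networks. Recent extensions treat other response families (Li, 2026) and sparse longitudinal designs (Patilea and Saidi, 2026). Yang (2001) found a similar additive structure for dependent errors that are independent of a random design.

Under covariate shift, the error is measured under a target distribution that differs from the source distribution. Weighting by the density ratio, possibly truncated, is a standard correction (Ma, Pathak and Wainwright, 2023; Feng et al., 2024). Wang, Xing and Xu (2026) combined it with ReLU networks in the model

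$$Y_{ij}=f_0(X_{ij})+f_i(X_{ij})+\varepsilon_{ij},\qquad \mathbb E\{f_i(X_{ij})\mid X_{ij}\}=0. \tag{1.2}$$

The centering condition in (1.2) matches the covariate shift assumption, which also concerns one measurement at a time. It is much weaker than independence of $f_i$ and the covariates. It permits carry-over from earlier visits, as in the example of Pepe and Anderson (1994), and arbitrary interference within a cluster (compare Sävje, Aronow and Hudgens, 2021). We call such effects *endogenous*.

Wang, Xing and Xu control the subject effects by appealing to Yan, Yao and Zhou, who assume that the covariates are independent of each other and of $f_i$. In that setting the covariates remain an independent sample given $f_i$. Under (1.2) they need not, since $f_i$ may determine them completely. A variance calculation can get around this for a linear smoother. For a nonlinear class, the standard alternative is to treat subjects as the independent units and apply vector contraction (Maurer, 2016). This multiplies the Rademacher complexity by a factor of order $\sqrt m$, which cancels the benefit of repeated measurements.

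We therefore ask whether least squares over an arbitrary class obeys a bound like (1.1) under the centering condition alone. Our contributions are as follows.

1. We prove an exact decomposition of arbitrary bounded within-subject noise (Theorem 1). It gives a multiplier inequality in which the factor $\sqrt m$ becomes the optimal constant 2, at the cost of an additive term of order $n^{-1/2}$. With independent covariates, endogeneity at most triples the worst-case stochastic error of any class (Theorem 2).

2. We prove an oracle inequality for weighted least squares that assumes neither exogeneity nor independence or mixing of the covariates (Theorem 3). For ReLU networks it extends the rates of Wang, Xing and Xu to this setting. It also improves their subject-level term for an unbounded density ratio from $n^{-(\delta+1)/(\delta+2)}$ to $n^{-1}$ (Theorem 4).

3. We determine the minimax rate over Hölder balls, without logarithmic factors, in terms of the predictability of the covariates (Theorem 5). For one exchangeable design, repeated measurements give the rate (1.1) under exogeneity and no improvement over a single visit under endogeneity (Theorem 6).

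Our coupling builds on symmetrization by a ghost sample (Giné and Zinn, 1984) and on the one-coordinate-at-a-time proof of the contraction principle (Ledoux and Talagrand, 1991). Classical multiplier inequalities concern multipliers that are independent of the design, or independent pairs of covariates and multipliers; see Han and Wellner (2019). Our condition on the covariates resembles the bounded conditional densities of smoothed online learning (Haghtalab, Roughgarden and Shetty, 2024; Block, Rakhlin and Shetty, 2024). To our knowledge, the decomposition and the resulting inequalities are new.

Section 2 describes the model and the estimator. Section 3 states the results, and Section 4 discusses their limits. The proofs are in the Appendix.

We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. The constant $C$ may depend only on the fixed parameters $d,\zeta,B,\gamma,C_0$ introduced below. The sum $\sum_{ij}$ runs over all measurements. Rademacher variables are independent fair signs. Function classes are countable or separable in the supremum norm, and estimators are assumed measurable.

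## 2 Model Estimation

Subject $i\in\{1,\dots,n\}$ provides the source data $D_i=(X_{ij},Y_{ij})_{j\le m_i}$, with $X_{ij}\in[0,1]^d$ and $m_i$ nonrandom. Put

$$N=\sum_i m_i,\qquad n_*=N^2\Big/\sum_i m_i^2,\qquad e_{ij}=Y_{ij}-f_0(X_{ij}).$$

If all $m_i$ are equal, then $n_*=n$. The source and target covariate distributions are $P$ and $Q\ll P$, with density ratio $r=dQ/dP$. For a weight $w\ge0$, let $\|g\|_w^2=\int wg^2\,dP$. Thus $\|\cdot\|_r$ is the norm of $L_2(Q)$.

**Assumption 1.** The data $D_1,\dots,D_n$ are independent, each $X_{ij}$ has law $P$, $\|f_0\|_\infty\le B$, and $\mathbb E(e_{ij}\mid X_{ij})=0$.

Assumption 1 contains model (1.2), with $e_{ij}=f_i(X_{ij})+\varepsilon_{ij}$. It places no restriction on the joint law of different measurements of one subject.

Let $\mathcal F$ be a class of functions bounded by $B$. For a bounded weight $w\ge 0$, the estimator is

$$\hat f_w\in\arg\min_{f\in\mathcal F}\frac1N\sum_{ij}w(X_{ij})\{Y_{ij}-f(X_{ij})\}^2. \tag{2.1}$$

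When $r$ is known, $w$ is $r$ or a truncation of it. When $r$ is unknown, $w$ is an estimate computed from independent data.

The next definition measures how well a covariate can be predicted from a random half of the subject's other covariates.

**Definition 1 (Predictive law).** The predictive law of $X_{ij}$ is the random probability measure

$$\pi_{ij}=2^{-(m_i-1)}\sum_{S\subseteq\{1,\dots,m_i\}\setminus\{j\}}\operatorname{Law}\big(X_{ij}\mid (X_{ik})_{k\in S}\big).$$

**Assumption 2.** Almost surely, each $\pi_{ij}$ has a density $\rho_{ij}$ with respect to $P$.

We take jointly measurable versions of these densities and define

$$\chi_w=\max_{ij}\mathbb E\int w\rho_{ij}^2\,dP,\qquad \chi=\chi_r,\qquad \bar\chi=\max_{ij}\operatorname{ess\,sup}\rho_{ij}.$$

Since $\mathbb E\rho_{ij}(x)=1$ for $P$-almost every $x$, we have $1\le\chi\le\bar\chi$. These quantities do not involve the responses. By Jensen's inequality, they can only increase if $\pi_{ij}$ is replaced by the law of $X_{ij}$ given all the other covariates. In the following examples the bounds do not depend on $m_i$.

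- For independent covariates, $\chi=\bar\chi=1$.
- Suppose the covariates are independent draws from a latent subject-specific law $P_i$, with $dP_i/dP\le K$. Then $\bar\chi\le K$. Such a sequence is in general not mixing, and $P_i$ may be correlated with the subject effect.
- For a stationary Markov chain whose transition density with respect to $P$ lies in $[1/K,K]$, we have $\bar\chi\le K^3$.

We use two function classes. The class $\mathcal F(\mathcal D,\mathcal S)$ consists of ReLU networks with depth at most $\mathcal D$, at most $\mathcal S$ nonzero parameters, all parameters in $[-1,1]$, and output clipped to $[-B,B]$. The Hölder ball $\mathcal H^\zeta$ consists of functions on $[0,1]^d$ whose derivatives up to order $t=\lceil\zeta\rceil-1$ are bounded by 1, and whose derivatives of order $t$ are $(\zeta-t)$-Hölder with constant 1.

## 3 Theoretical Analysis

### 3.1 The stochastic error

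The first theorem concerns one subject, so we drop the index $i$. It requires neither Assumption 1 nor Assumption 2.

**Theorem 1.** Let $D$ be the data of one subject, with covariates $X=(X_1,\dots,X_m)$. Let $e_1,\dots,e_m$ be any measurable functions of $D$ with $|e_j|\le T$. On an extension of the probability space there exist

- a vector $X'$ with the same law as $X$,
- Rademacher variables $\sigma_1,\dots,\sigma_m$ independent of $X'$, and
- functions $u_j:[0,1]^d\to[-T,T]$ determined by $D$,

with the following properties. For every $j$ and every bounded measurable $g$, which may depend on $D$,

$$e_j\,g(X_j)=\int u_j\,g\,d\pi_j+2T\,\mathbb E\{\sigma_j\,g(X_j')\mid D\}\quad\text{almost surely}. \tag{3.1}$$

For every nonrandom measurable $h\ge0$,

$$\mathbb E\int h\,u_j^2\,d\pi_j\le\mathbb E\{h(X_j)e_j^2\}. \tag{3.2}$$

For independent covariates, $\pi_j=P$. The first term in (3.1) is then a fully observed random effect, whose second moment is at most that of the original error. The second term is a conditional expectation of independent sign noise. By Jensen's inequality, it inherits every convex bound that holds for such noise.

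For an error array $e$ and a class $\mathcal G$, define the stochastic error

$$Z(e,\mathcal G)=\mathbb E\sup_{g\in\mathcal G}\frac1N\sum_{ij}e_{ij}\,w(X_{ij})\,g(X_{ij}).$$

If $\sigma$ is a Rademacher array independent of the covariates, then $Z(\sigma,\mathcal G)$ is the usual Rademacher complexity, with one sign for each of the $N$ measurements.

**Theorem 2.** Suppose that Assumptions 1 and 2 hold and $|e_{ij}|\le T$. Let $\mathcal G$ be uniformly bounded.

(i) We have

$$Z(e,\mathcal G)\le T\sqrt{\frac{\chi_w}{n_*}}\;\sup_{g\in\mathcal G}\|g\|_w+2T\,Z(\sigma,\mathcal G). \tag{3.3}$$

Neither of the constants 1 and 2 can be reduced, even for independent covariates and even if the other constant is increased.

(ii) If the covariates are independent, there exist independent centered random functions $\tilde f_1,\dots,\tilde f_n$, bounded by $T$ and independent of the covariates, such that $\tilde e_{ij}=\tilde f_i(X_{ij})$ satisfies

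$$Z(e,\mathcal G)\le Z(\tilde e,\mathcal G)+2Z(T\sigma,\mathcal G)$$

simultaneously for all $\mathcal G$ and $w$.

In (3.3), the term containing the number of subjects depends on $\mathcal G$ only through its radius. In (ii), both arrays on the right are exogenous and bounded by $T$. Hence, for every class, the largest stochastic error under endogeneity is at most three times the largest one under exogeneity.

### 3.2 Error bounds for the weighted estimator

Fix a nonrandom bounded weight $w$ and a level $T\ge B$. Define

$$V=\min\Big\{T^2\chi_w,\ \bar\chi\max_{ij}\mathbb E\big[w(X_{ij})(B^2+e_{ij}^2)\big]\Big\},\qquad \tau=\max_{ij}\mathbb E\big[w(X_{ij})(|e_{ij}|-T)_+\big].$$

We measure the size of $\mathcal F$ by an offset Rademacher complexity (Liang, Rakhlin and Sridharan, 2015),

$$\mathcal R=\mathbb E\sup_{g\in\mathcal F-f_0}\frac1N\sum_{ij}w(X_{ij})\big\{16T\sigma_{ij}\,g(X_{ij})-g(X_{ij})^2\big\}.$$

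**Theorem 3.** Under Assumptions 1 and 2, the estimator (2.1) satisfies

$$\mathbb E\|\hat f_w-f_0\|_w^2\le 8\inf_{f\in\mathcal F}\|f-f_0\|_w^2+\frac{100V}{n_*}+4\mathcal R+64B\tau. \tag{3.4}$$

If $w\le\xi$ and $\mathcal F$ can be covered by at most $e^H$ supremum-norm balls of radius $B/N$, then

$$\mathcal R\le128\,\xi T^2(H+1)/N. \tag{3.5}$$

For errors bounded by $B$ and a known ratio $r\le\Gamma$, the theorem reads

$$\mathbb E\|\hat f_r-f_0\|_{L_2(Q)}^2\lesssim\inf_{f\in\mathcal F}\|f-f_0\|_{L_2(Q)}^2+\frac{\chi}{n_*}+\frac{\Gamma(H+1)}{N}. \tag{3.6}$$

The entropy is divided by the total number of measurements, whatever the dependence within subjects. Both the endogeneity and the dependence among covariates are paid for by $\chi/n_*$, which does not involve $\mathcal F$.

To apply Theorem 3 to networks, we add two conditions.

**Assumption 3.** $\mathbb E\exp(|e_{ij}|/B)\le2$ for all $i,j$.

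**Assumption 4.** There are $\gamma,C_0>0$ such that, for every $\varepsilon\in(0,1/2]$, the class

$$\mathcal F_\varepsilon=\mathcal F\big(C_0\log(1/\varepsilon),\ C_0\varepsilon^{-\gamma}\log(1/\varepsilon)\big)$$

contains a function $f$ with $\|f-f_0\|_\infty\le\varepsilon$.

Assumption 3 restricts only the marginal tails of the errors. Assumption 4 holds on $\mathcal H^\zeta$ with $\gamma=d/\zeta$ (Schmidt-Hieber, 2020, Theorem 5). By the proof of Theorem 1 in that paper, it also holds for compositions of low-dimensional Hölder functions, with $\gamma$ independent of $d$. Put

$$s=\frac2{2+\gamma},\qquad \ell_N=\frac{(\log N)^5}{N},\qquad v=\max_{ij}\mathbb E\{r(X_{ij})e_{ij}^2\}.$$

Here $v$ is the noise variance in the target domain.

**Theorem 4.** Suppose that Assumptions 1–4 hold and $N\ge3$. For a weight bounded by $\xi$, use the class $\mathcal F_\varepsilon$ with $\varepsilon=\min\{1/2,(\xi\ell_N)^{s/2}\}$.

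(i) If $r$ is known and $r\le\Gamma$, take $w=r$ and $\xi=\Gamma$. Then

$$\mathbb E\|\hat f_w-f_0\|_{L_2(Q)}^2\lesssim\frac{\bar\chi(1+v)}{n_*}+(\Gamma\ell_N)^s.$$

(ii) If $r$ is known and $\kappa_\delta=\int r^{2+\delta}dP<\infty$ for some $\delta\ge0$, take $w=\min(r,\xi)$ with $\xi=(\kappa_\delta\ell_N^{-s})^{1/(1+\delta+s)}$. Then

$$\mathbb E\|\hat f_w-f_0\|_{L_2(Q)}^2\lesssim\frac{\bar\chi(1+v)}{n_*}+\big(\kappa_\delta\,\ell_N^{1+\delta}\big)^{s/(1+\delta+s)}.$$

(iii) If $r$ is unknown and $0<M\le r\le\Gamma$, let $w=\hat r$ be any estimate with values in $[0,\Gamma]$ that is independent of $D_1,\dots,D_n$, and take $\xi=\Gamma$. Then the bound in (i) holds with the additional term $M^{-1}\mathbb E\|\hat r-r\|_{L_2(P)}^2$.

In (i) and (ii), the first term may be replaced by $\chi(\log N)^2/n_*$.

For comparison with Wang, Xing and Xu (2026), take independent covariates, equal $m_i$ and $\gamma=d/\zeta$. The powers of $N$ in (i) and (ii) are then those of their Theorems 7 and 8. Their subject-level terms are $\Gamma/n$ and $n^{-(\delta+1)/(\delta+2)}$, respectively. Ours is $(1+v)/n$ in both cases. Assumption 3 gives $v\le2B^2\Gamma$ in (i) and $v\le5B^2\kappa_\delta^{1/(2+\delta)}$ in (ii). If the conditional variance of the errors is bounded, then $v$ is bounded independently of the shift.

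### 3.3 Minimax rates

In this subsection $m_i=m$, $B=1$ and $s=2\zeta/(2\zeta+d)$. Let $\mathcal M(\Gamma,\chi_0)$ be the set of models that satisfy Assumptions 1 and 2 with

$$f_0\in\mathcal H^\zeta,\qquad |e_{ij}|\le1,\qquad r\le\Gamma,\qquad\chi\le\chi_0.$$

**Theorem 5.** For all $m\ge1$, $\chi_0\ge1$ and $1\le\Gamma\le n$,

$$\inf_{\hat f}\sup_{\mathcal M(\Gamma,\chi_0)}\mathbb E\|\hat f-f_0\|_{L_2(Q)}^2\asymp\min\Big\{\frac{\chi_0}{n},\Big(\frac\Gamma n\Big)^{s}\Big\}+\Big(\frac{\Gamma}{nm}\Big)^{s},$$

where the estimator may use $r$. The lower bound holds even if $Q$ and the joint law of the covariates are known.

Thus the linear dependence on $\chi$ in (3.6) is optimal until $\chi/n$ reaches the error obtainable from one visit per subject. The last theorem shows that, when the covariates are predictable, this loss can be caused entirely by endogeneity.

**Theorem 6.** For all $n\ge2$ and $m\ge3$, there is an exchangeable law for $(X_{i1},\dots,X_{im})$ satisfying Assumption 2 with the following property. With $Q=P$, $f_0\in\mathcal H^\zeta$ and $|e_{ij}|\le1$, the minimax risk is of order $n^{-s}$ under Assumption 1. If in addition $\mathbb E(e_{ij}\mid X_{i1},\dots,X_{im})=0$, it is at most of order $n^{-1}+(nm)^{-s}$.

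## 4 Conclusion and Discussion

Centering the subject effect given the current covariate is enough for pooled least squares. For any bounded function class, within-subject dependence adds a term of order $\chi/n$ to the usual bound for $N$ independent observations. With independent covariates this is the familiar $1/n$. With highly predictable covariates, endogeneity can change the minimax exponent.

The results have three limits. First, $\chi$ gives the sharp worst-case rate, but it need not be sharp for a particular design, such as a continuous path sampled at high frequency. Second, we do not claim optimality for the logarithms in Theorem 4 or for the power of $N$ in its part (ii). Third, the decomposition is linear in the errors. We do not know whether (3.3) has an analogue for a general Lipschitz loss.

## Appendix A Overview

Section B.1 constructs the coupling and proves Theorems 1 and 2. Section B.2 proves the oracle inequality and the network rates. Section B.3 proves the minimax results. Apart from elementary inequalities, we use two entropy bounds and Assouad's lemma, each stated where it is needed.

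## Appendix B Proofs of the Results in Section 3

### B.1 Proofs for the Stochastic Error

#### B.1.1 Proof of Theorem 1

The proof has three steps. Step 1 resamples a random half of the covariates. Step 2 replaces the signs that select this half, one at a time, by signs that carry the errors. Step 3 identifies the remainder.

*Step 1.* Let $\eta_1,\dots,\eta_m$ be Rademacher variables independent of $D$, and put $S=\{j:\eta_j=1\}$. Given $(D,\eta)$, set $X'_S=X_S$ and draw the other coordinates of $X'$ from the conditional law of $X_{S^c}$ given $X_S$.

For each value of $\eta$, the vector $X'$ has the law of $X$. Hence $X'$ is independent of $\eta$. Given $D$ and $\eta_j=-1$, the set $S$ is a uniform subset of the other indices, so $X_j'$ has law $\pi_j$. Therefore, for bounded $g$ depending on $D$,

$$\mathbb E\{g(X_j')\mid D,\eta_j=1\}=g(X_j),\qquad \mathbb E\{g(X_j')\mid D,\eta_j=-1\}=\int g\,d\pi_j. \tag{B.1}$$

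*Step 2.* We construct $\sigma_1,\dots,\sigma_m$ in order, maintaining the following property.

> $(I_j)$: the vector $(\sigma_1,\dots,\sigma_{j-1},\eta_j,\dots,\eta_m)$ is uniform on $\{-1,1\}^m$ and independent of $X'$.

Step 1 gives $(I_1)$. Suppose that $(I_j)$ holds, and let $\mathcal A_j$ be the sigma-field generated by

$$X',\quad\sigma_1,\dots,\sigma_{j-1},\quad\eta_{j+1},\dots,\eta_m.$$

By $(I_j)$, $\eta_j$ is a fair sign independent of $\mathcal A_j$. Define the $\mathcal A_j$-measurable variable

$$\mu_j=2\,\mathbb E\big(e_j\mathbf 1\{\eta_j=1\}\mid\mathcal A_j\big).$$

Then $|\mu_j|\le T$. Moreover, $\mu_j$ is the conditional expectation of $e_j$ given $\mathcal A_j$ under the measure $\mathbb P(\cdot\mid\eta_j=1)$. Put

$$z_j=e_j\mathbf 1\{\eta_j=1\}-\mu_j\mathbf 1\{\eta_j=-1\}.$$

We have $|z_j|\le T$ and $\mathbb E(z_j\mid\mathcal A_j)=\mu_j/2-\mu_j/2=0$.

Using fresh randomness, draw $\sigma_j\in\{-1,1\}$ with conditional mean $z_j/T$ given $D$ and all variables constructed so far. Then $\mathbb E(\sigma_j\mid\mathcal A_j)=0$. A sign with conditional mean zero is conditionally fair, so $\sigma_j$ is a fair sign independent of $\mathcal A_j$. This proves $(I_{j+1})$. Finally, $(I_{m+1})$ says that $\sigma_1,\dots,\sigma_m$ are Rademacher variables independent of $X'$.

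*Step 3.* Define

$$u_j(x)=\mathbb E(\mu_j\mid D,\ X_j'=x,\ \eta_j=-1),$$

choosing a version that is jointly measurable in $(D,x)$ and bounded by $T$. Since $\eta_j$ is independent of $D$, (B.1) gives

$$\begin{aligned}
2T\,\mathbb E\{\sigma_jg(X_j')\mid D\}&=2\,\mathbb E\{z_jg(X_j')\mid D\}\\
&=e_jg(X_j)-\mathbb E\{\mu_jg(X_j')\mid D,\eta_j=-1\}\\
&=e_jg(X_j)-\int u_jg\,d\pi_j.
\end{aligned}$$

This is (3.1).

For (3.2), note that $h(X_j')\mu_j^2$ is $\mathcal A_j$-measurable and hence independent of $\eta_j$. Applying Jensen's inequality twice, we obtain

$$\begin{aligned}
\mathbb E\int hu_j^2\,d\pi_j&\le\mathbb E\{h(X_j')\mu_j^2\mid\eta_j=-1\}=\mathbb E\{h(X_j')\mu_j^2\mid\eta_j=1\}\\
&\le\mathbb E\{h(X_j')e_j^2\mid\eta_j=1\}=\mathbb E\{h(X_j)e_j^2\}.\qquad\blacksquare
\end{aligned}$$

#### B.1.2 Proof of Theorem 2

We first sum the decomposition over subjects. Let $e_{ij}$ be any functions of $D_i$ bounded by $T$, not necessarily centered. Carry out the construction of Theorem 1 independently for each subject. Write $\mathbf D=(D_1,\dots,D_n)$ and

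$$U=\frac1N\sum_{ij}u_{ij}\rho_{ij}.$$

**Lemma 1.** For every bounded $g$ depending on $\mathbf D$,

$$\frac1N\sum_{ij}e_{ij}(wg)(X_{ij})=\int wUg\,dP+2T\,\mathbb E\Big\{\frac1N\sum_{ij}\sigma_{ij}(wg)(X_{ij}')\,\Big|\,\mathbf D\Big\}. \tag{B.2}$$

Moreover, $\mathbb EU(x)=N^{-1}\sum_{ij}\mathbb E(e_{ij}\mid X_{ij}=x)$ for $P$-almost every $x$, and

$$\mathbb E\|U-\mathbb EU\|_w^2\le\frac1{n_*}\min\Big\{T^2\chi_w,\ \bar\chi\max_{ij}\mathbb E[w(X_{ij})e_{ij}^2]\Big\}. \tag{B.3}$$

*Proof.* The data and auxiliary variables of subject $i$ are independent of the other subjects. We may therefore fix the other subjects' data and apply (3.1) to $wg$. Summation gives (B.2).

For nonrandom $g$ we have $\mathbb E\{\sigma_{ij}g(X_{ij}')\}=0$. Taking expectations in (3.1) gives

$$\int g\,\mathbb E(u_{ij}\rho_{ij})\,dP=\mathbb E\{e_{ij}g(X_{ij})\},$$

which identifies $\mathbb EU$.

By independence across subjects and the triangle inequality within each subject,

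$$\mathbb E\|U-\mathbb EU\|_w^2\le\frac1{N^2}\sum_i\mathbb E\Big\|\sum_ju_{ij}\rho_{ij}\Big\|_w^2\le\frac1{n_*}\max_{ij}\mathbb E\int wu_{ij}^2\rho_{ij}^2\,dP.$$

The last expectation is at most $T^2\chi_w$. It is also at most $\bar\chi\,\mathbb E\int wu_{ij}^2\,d\pi_{ij}$, to which (3.2) applies. $\blacksquare$

We now prove the theorem. Under Assumption 1, $\mathbb EU=0$. Take the supremum over $\mathcal G$ in (B.2), and then the expectation. The array $X'$ has the law of $X$ and is independent of $\sigma$. Jensen's inequality therefore gives

$$Z(e,\mathcal G)\le\mathbb E\sup_{g\in\mathcal G}\int wUg\,dP+2T\,Z(\sigma,\mathcal G). \tag{B.4}$$

The Cauchy–Schwarz inequality and (B.3) yield (3.3).

For (ii), we have $\rho_{ij}=1$. Let $(\tilde f_i)_i$ be a copy of $(m_i^{-1}\sum_ju_{ij})_i$ that is independent of the covariates. These functions are independent, centered and bounded by $T$, and they do not depend on $\mathcal G$ or $w$. Given them, the conditional mean of $N^{-1}\sum_{ij}\tilde e_{ij}(wg)(X_{ij})$ is $\int w\tilde Ug\,dP$, where $\tilde U$ has the law of $U$. By Jensen's inequality, the first term on the right of (B.4) is at most $Z(\tilde e,\mathcal G)$.

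It remains to check the constants. Take $n=1$, $w=1$, $T=1$ and independent uniform covariates. Let all $m$ errors equal one independent fair sign.

- For $\mathcal G=\{1,-1\}$, we have $Z(e,\mathcal G)=1$, the radius is 1, and $Z(\sigma,\mathcal G)\le m^{-1/2}$.
- Let $\mathcal G$ consist of the functions $\pm\mathbf 1_A$, where $A$ is a finite union of dyadic cubes of total volume at most $1/m$. Some such $A$ contains all the covariates, so $Z(e,\mathcal G)=1$. The radius is at most $m^{-1/2}$. The Rademacher supremum is at most the proportion of the majority sign, so $Z(\sigma,\mathcal G)\le(1+m^{-1/2})/2$.

Letting $m\to\infty$ shows that the first constant must be at least 1 and the second at least 2. $\blacksquare$

### B.2 Proofs for the Weighted Estimator

#### B.2.1 Proof of Theorem 3

We use the contraction principle with an offset (Meir and Zhang, 2003).

**Lemma 2.** Let $a,\phi_k,\psi_k$ be bounded functions on a set $\Theta$, with $|\phi_k(\theta)-\phi_k(\theta')|\le|\psi_k(\theta)-\psi_k(\theta')|$ for all $k,\theta,\theta'$. Then

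$$\mathbb E\sup_\theta\Big\{a(\theta)+\sum_k\sigma_k\phi_k(\theta)\Big\}\le\mathbb E\sup_\theta\Big\{a(\theta)+\sum_k\sigma_k\psi_k(\theta)\Big\}.$$

*Proof.* For one sign, the left side equals $\frac12\sup_{\theta,\theta'}\{a(\theta)+a(\theta')+|\phi_1(\theta)-\phi_1(\theta')|\}$, which is monotone in the increments. Apply this to each sign in turn, conditionally on the others. $\blacksquare$

Let $e_{ij}^T$ be $e_{ij}$ clipped to $[-T,T]$, and apply Lemma 1 to this array. Write

$$\hat g=\hat f_w-f_0,\qquad \bar\rho=\frac1N\sum_{ij}\rho_{ij},\qquad \nu=\frac V{n_*},\qquad A=\inf_{f\in\mathcal F}\|f-f_0\|_w^2.$$

Note that $|\hat g|\le2B$. We may assume $\nu<\infty$. We compare four versions of the risk:

$$a=\mathbb E\|\hat g\|_w^2,\qquad b=\mathbb E\frac1N\sum_{ij}(w\hat g^2)(X_{ij}),$$

$$b'=\mathbb E\frac1N\sum_{ij}(w\hat g^2)(X_{ij}'),\qquad c=\mathbb E\int w\hat g^2\bar\rho\,dP.$$

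By (B.1),

$$2b'=b+c,\qquad c-b=2\,\mathbb E\frac1N\sum_{ij}(-\eta_{ij})(w\hat g^2)(X_{ij}'). \tag{B.5}$$

*Step 1: a bound for $b$.* Compare the criterion in (2.1) at $\hat f_w$ and at a fixed $f\in\mathcal F$. Take expectations, use $\mathbb E(e_{ij}\mid X_{ij})=0$, and minimize over $f$. This gives

$$b\le A+2\,\mathbb E\frac1N\sum_{ij}e_{ij}(w\hat g)(X_{ij}).$$

Replacing $e_{ij}$ by $e_{ij}^T$ changes the last expectation by at most $2B\tau$. We then apply (B.2) with $g=\hat g$ and bound its two terms.

Since $\mathbb E(e_{ij}^T\mid X_{ij})=\mathbb E(e_{ij}^T-e_{ij}\mid X_{ij})$, Lemma 1 gives $\int w|\mathbb EU|\,dP\le\tau$. Together with (B.3), this yields

$$\mathbb E\int wU\hat g\,dP\le\sqrt{a\nu}+2B\tau.$$

The array $X'$ has the law of $X$ and is independent of $\sigma$, and $\hat g\in\mathcal F-f_0$. By the definition of $\mathcal R$,

$$16T\,\mathbb E\frac1N\sum_{ij}\sigma_{ij}(w\hat g)(X_{ij}')\le\mathcal R+b'.$$

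Combining these bounds, we obtain

$$b\le A+2\sqrt{a\nu}+8B\tau+\tfrac14(\mathcal R+b'). \tag{B.6}$$

*Step 2: a bound for $c-b$.* The array $-\eta$ is also Rademacher and independent of $X'$. The map $z\mapsto4z^2$ is $16T$-Lipschitz on $[-2B,2B]$. Lemma 2, applied conditionally on $X'$, gives

$$\mathbb E\sup_{g\in\mathcal F-f_0}\frac1N\sum_{ij}w(X_{ij}')\big\{-4\eta_{ij}\,g(X_{ij}')^2-g(X_{ij}')^2\big\}\le\mathcal R.$$

Evaluating at $g=\hat g$ and using (B.5), we get

$$c-b\le\tfrac12(\mathcal R+b'). \tag{B.7}$$

*Step 3: a bound for $a-c$.* We have $\mathbb E\bar\rho=1$. The calculation used for (B.3) gives $\mathbb E\|\bar\rho-1\|_w^2\le\chi_w/n_*$. Also $B^2\chi_w\le V$, because $B\le T$ and $\chi_w\le\bar\chi\int w\,dP$. Hence

$$a-c=\mathbb E\int w\hat g^2(1-\bar\rho)\,dP\le2B\sqrt{a\chi_w/n_*}\le2\sqrt{a\nu}. \tag{B.8}$$

*Step 4: conclusion.* Since $2b'=2b+(c-b)$, inequalities (B.6) and (B.7) imply

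$$b'\le2A+4\sqrt{a\nu}+16B\tau+\mathcal R.$$

Since $c\le2b'$, inequality (B.8) then gives

$$a\le4A+10\sqrt{a\nu}+32B\tau+2\mathcal R.$$

Using $10\sqrt{a\nu}\le a/2+50\nu$ proves (3.4).

For (3.5), we may clip the centers of the cover to $[-B,B]$. Replacing $f$ by its center changes the expression inside $\mathcal R$ by at most $\xi(16T+4B)B/N\le20\xi T^2/N$. Put $\lambda=1/(128\xi T^2)$. For a fixed $g$, conditionally on the covariates,

$$\mathbb E\exp\Big[\lambda\sum_{ij}w(X_{ij})\{16T\sigma_{ij}g(X_{ij})-g(X_{ij})^2\}\Big]\le\exp\Big[(128\lambda^2T^2\xi-\lambda)\sum_{ij}(wg^2)(X_{ij})\Big]=1.$$

The expected maximum of the sum over at most $e^H$ centers is therefore at most $H/\lambda$. Dividing by $N$ proves (3.5). $\blacksquare$

#### B.2.2 Proof of Theorem 4

By Lemma 5 of Schmidt-Hieber (2020), after removing inactive nodes, the logarithm of the supremum-norm covering number of $\mathcal F(\mathcal D,\mathcal S)$ at radius $B/N$ is at most a constant times $\mathcal S\{\mathcal D\log(\mathcal S+2)+\log N\}$. In all three cases $\varepsilon\ge1/N$, so

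$$H\lesssim\varepsilon^{-\gamma}(\log N)^3.$$

We may assume $(\xi\ell_N)^{s/2}\le1/2$, since the loss never exceeds $4B^2$. Take $T=B\log N$. Then (3.5) gives

$$\mathcal R\lesssim\xi\ell_N\varepsilon^{-\gamma}=(\xi\ell_N)^s.$$

Assumption 3 gives $\tau\le\xi\int_T^\infty2e^{-x/B}dx=2\xi B/N$. It also gives $\mathbb Ee_{ij}^2\le2B^2$ and $(\mathbb Ee_{ij}^4)^{1/2}\le5B^2$. Put $\Delta=\|(w-r)_+\|_{L_2(P)}$. By the Cauchy–Schwarz inequality,

$$V\le\bar\chi\,(B^2+v+6B^2\Delta),\qquad \inf_{f\in\mathcal F_\varepsilon}\|f-f_0\|_w^2\le\varepsilon^2(1+\Delta).$$

For $|g|\le2B$ we have $\|g\|_{L_2(Q)}^2\le2\|g\|_w^2+4B^2\int(r-2w)_+\,dP$. Theorem 3 therefore yields

$$\mathbb E\|\hat f_w-f_0\|_{L_2(Q)}^2\lesssim(1+\Delta)\Big\{\frac{\bar\chi(1+v)}{n_*}+(\xi\ell_N)^s\Big\}+\int(r-2w)_+\,dP. \tag{B.9}$$

In (i), both $\Delta$ and the last integral vanish.

In (ii), $\Delta=0$ and the integral is at most $\int r\mathbf 1\{r>\xi\}\,dP\le\kappa_\delta\xi^{-1-\delta}$. For the stated $\xi$, this bound and $(\xi\ell_N)^s$ both equal $(\kappa_\delta\ell_N^{1+\delta})^{s/(1+\delta+s)}$.

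In these two cases $w\le r$, so we also have $V\le T^2\chi$. This proves the final assertion of the theorem.

In (iii), condition on $\hat r$. Since $r(r-2w)\le(r-w)^2$, the integral in (B.9) is at most $M^{-1}\|w-r\|_{L_2(P)}^2$. We may assume that the expression in braces is at most 1. Because $1+\Delta\le2+\Delta^2$ and $M\le1$, the factor $1+\Delta$ contributes at most a constant factor and another term $M^{-1}\|w-r\|_{L_2(P)}^2$. Taking the expectation over $\hat r$ completes the proof. $\blacksquare$

### B.3 Proofs for the Minimax Rates

#### B.3.1 Proof of Theorem 5

*Upper bound.* The ball $\mathcal H^\zeta$ has a supremum-norm $\varepsilon$-net whose log-cardinality is at most a constant times $\varepsilon^{-d/\zeta}$ (Kolmogorov and Tikhomirov, 1961). Use this net as $\mathcal F$ in (3.6), with $\varepsilon^2=(\Gamma/N)^s$. The risk is at most of order $\chi_0/n+(\Gamma/N)^s$.

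Alternatively, keep only the first visit of each subject. For these data $\chi=1$ and $N=n$, so the risk is at most of order $1/n+(\Gamma/n)^s\le2(\Gamma/n)^s$. Choosing the estimator with the smaller bound gives the claim.

*Lower bound.* We use Assouad's lemma in the following form (Tsybakov, 2009, Theorem 2.12). Suppose that laws are indexed by $\omega\in\{0,1\}^K$, and that each pair of neighbors has Kullback–Leibler divergence at most 1 in one direction. Then every estimator of $\omega$ has worst-case expected Hamming error at least a constant times $K$.

Let $Q$ and $P_0$ be uniform on the halves $\{x_1\le1/2\}$ and $\{x_1>1/2\}$ of the cube. Put

$$P=\Gamma^{-1}Q+(1-\Gamma^{-1})P_0,$$

so that $r\le\Gamma$. Divide the first half into a regular grid of $K=k^d$ boxes $C_l$, and let $Q_l$ be uniform on $C_l$. Let $\phi_l$ be rescaled copies of one smooth bump, supported inside $C_l$, with $0\le\phi_l\le1$ and $\int\phi_l^2\,dQ\asymp1/K$. Set

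$$f_\omega=\varepsilon\sum_l\omega_l\phi_l.$$

These functions belong to $\mathcal H^\zeta$ if $\varepsilon\le c_0k^{-\zeta}$, for a small constant $c_0\le1/8$. Whenever neighboring divergences are at most 1, Assouad's lemma shows that the minimax risk is at least of order $\varepsilon^2$. We use repeatedly that a sign with mean $\mu$ has divergence at most $\mu^2$ from a fair sign.

First, let all $N$ observations be independent, with $Y_{ij}\in\{-1/2,1/2\}$ and conditional mean $f_\omega(X_{ij})$. Then $\chi=1$, and neighboring divergences are at most $4N\varepsilon^2/(\Gamma K)$. Taking $k=\lceil(N/\Gamma)^{1/(2\zeta+d)}\rceil$ and $\varepsilon=c_0k^{-\zeta}$ gives a lower bound of order $(\Gamma/N)^s$.

Second, fix $\theta\in[1/\Gamma,1]$. Give each subject an independent latent type. Conditionally on the type, draw its covariates independently from the law in the table.

| Type | Probability | Law of each covariate |
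|---|---|---|
| mover | $1/2$ | $P$ |
| $l\in\{1,\dots,K\}$ | $\theta/(2K)$ | $(\theta\Gamma)^{-1}Q_l+\{1-(\theta\Gamma)^{-1}\}P_0$ |
| $0$ | $(1-\theta)/2$ | $P_0$ |

Each covariate has marginal law $P$. Every predictive law is a mixture of the laws in the table, so its density with respect to $P$ is at most $K/\theta$ on the support of $Q$. Since $\mathbb E\rho_{ij}=1$, it follows that $\chi\le K/\theta$.

A subject of type $l\ge1$ draws one sign $t_i$ with mean $4\varepsilon\omega_l$, independently of its covariates, and has responses $Y_{ij}=t_i\phi_l(X_{ij})/2$. All other subjects have $Y_{ij}=0$. Given $X_{ij}=x\in C_l$, the type is $l$ with probability $1/2$ and is "mover" otherwise. Hence $\mathbb E(Y_{ij}\mid X_{ij})=f_\omega(X_{ij})$ and $|e_{ij}|\le1$.

Even if the types and signs are revealed, neighboring divergences are at most

$$n\cdot\frac{\theta}{2K}\cdot16\varepsilon^2=\frac{8n\theta\varepsilon^2}{K}.$$

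For this design, the minimax risk is therefore at least of order

$$\min\Big\{\frac{K}{\theta n},\ k^{-2\zeta}\Big\}. \tag{B.10}$$

If $\chi_0\le\Gamma$, take $k=1$ and $\theta=1/\chi_0$. Then $\chi\le\chi_0$ and (B.10) equals $\chi_0/n$.

If $\chi_0>\Gamma$, take $\theta=1/\Gamma$ and

$$k=\Big\lfloor\min\big\{(\chi_0/\Gamma)^{1/d},\ (n/\Gamma)^{1/(2\zeta+d)}\big\}\Big\rfloor\ge1.$$

Then $\chi\le K\Gamma\le\chi_0$ and $K\Gamma/n\le k^{-2\zeta}$. Thus (B.10) equals $K\Gamma/n$, which is at least $2^{-d}\min\{\chi_0/n,(\Gamma/n)^s\}$.

The larger of the two lower bounds is at least half their sum, which completes the proof. $\blacksquare$

#### B.3.2 Proof of Theorem 6

Use the design in the table with $\Gamma=\theta=1$ and $k=\lceil n^{1/(2\zeta+d)}\rceil\ge2$. Then $P=Q$. Each subject is a mover with probability $1/2$, and otherwise stays in one box.

Under Assumption 1, (B.10) gives a lower bound of order $n^{-s}$. The estimator in Section B.3.1 that uses only first visits attains this order.

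Now suppose that $\mathbb E(e_{ij}\mid X_{i1},\dots,X_{im})=0$. Select the subjects whose first two covariates lie in different boxes, and keep their remaining $m-2$ visits. Every selected subject is a mover. The number $n'$ of selected subjects is binomial with success probability $(1-1/K)/2\ge1/4$. By Chebyshev's inequality, $\mathbb P(n'<n/8)\lesssim1/n$.

Condition on the first two covariates of all subjects. The retained covariates are then independent with law $P$. By the exogeneity assumption, each retained error is still centered given its covariate. The retained data thus satisfy Assumptions 1 and 2 with $\chi=1$.

On the event $n'\ge n/8$, the upper bound of Theorem 5 gives a conditional risk at most of order

$$\frac1{n'}+\{n'(m-2)\}^{-s}\lesssim n^{-1}+(nm)^{-s}.$$

On the complementary event, use the estimator 0, whose loss is at most 1. This adds a term of order $1/n$. $\blacksquare$
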